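# Polarization and Breakup in Directional Bounded-Confidence Cucker–Smale Flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which velocity clusters can form in Jond's directional bounded-confidence Cucker–Smale (CS) model, in dimension $d\ge2$, for any number of agents and any positive confidence bounds. For distance-independent weights ($\beta=0$), we prove that polarization has probability zero: only a Lebesgue null set of initial states has velocities converging to a limit with two or more clusters of at least two agents. This follows from a sharp spectral criterion, which lists every partition reached with positive probability. In the plane, a limiting cluster is then almost surely a single agent or more than a third of the swarm. For $\beta>0$, every partition into two or more clusters occurs with positive probability. However, if $0<\beta\le1/2$ and the velocities converge to two values or to noncollinear values, the cluster centroids approach uniform motions that pass through one point at one time. This common-origin law fails for every $\beta>1/2$.

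## I. Introduction

Bounded-confidence dynamics typically split a population into groups that ignore one another [1], [2]. The same happens when CS alignment [3] is gated by the norm of the relative velocity: tight groups with sufficiently different velocities never interact, so every partition arises from an open set of initial states. To reduce this polarization, Jond [4] proposed separate gates for the radial and tangential parts of the relative velocity. That paper proves consensus under excitation conditions and reports simulations in which two camps merge. It also gives a collinear example, with $\beta=0$, in which two pairs stay polarized. A similar example appears in a companion Vicsek model [5].

We ask whether such polarization is robust and, more generally, how a directionally gated swarm can break up. The answer rests on one observation. When two groups separate, their line of sight becomes parallel to their relative velocity, so the tangential gate between them opens completely. Each group then sees the members of the other at slightly different bearings and acts to keep those bearings fixed. This stretches the receding group sideways, against its own internal friction. For $\beta=0$, the linearized width grows like $t^\alpha$, and the resulting dissipation is finite only if $\alpha<1/2$. Two camps cannot both meet this requirement.

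Earlier cluster results concern different mechanisms. In scalar bounded-confidence models, Blondel, Hendrickx, and Tsitsiklis [2] relate the masses and distances of clusters to their stability under an added agent, and sufficiently distant clusters are always stable. Our criterion involves masses and directions, and greater separation does not relax it. Cluster theorems for matrix-weighted consensus [6], [7] treat prescribed weights. CS models with radial and tangential matrix weights appear in [8], [9], where the weights depend on position and the long-time results concern a single flock. Shvydkoy [10] studies almost-everywhere alignment for degenerate scalar kernels. For the present model, the closest result is [4, Corollary 3], which assumes that all blocks between components vanish. Remark 1 shows that this never happens when there are several components.

Our analysis uses several known ideas: the splitting into centroid and internal motion used for multi-flocks [11], bearing rigidity [12], the Lyapunov functional of Ha and Liu [13], a collision estimate in the manner of Saari [14], Levinson's theorem [15], and the Lyapunov–Perron method. A standard stable-manifold theorem does not suffice here. The instability is only algebraic, clusters may end exactly at the confidence threshold, and the vector field is not Lipschitz near collisions.

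The main contribution is a criterion for $\beta=0$ that is almost surely necessary for a limiting configuration (Theorem 2) and sufficient for nearby limits to occur with positive probability (Theorem 3). Corollary 1 deduces that polarization is a null event and lists the partitions that do occur. For $0<\beta\le1/2$, Theorem 4 establishes the common-origin law. These results describe the possible limits and use no excitation hypothesis. Whether every solution has convergent velocities is a separate question that we do not address.

## II. Directional Cucker–Smale Model and Its Clusters

Fix $n\ge2$, $d\ge2$, $\beta\ge0$, and $\epsilon_r,\epsilon_t>0$. For a stacked vector $k\in\mathbb R^{nd}$, write $k_{ij}=k_j-k_i$. Given positions $p$ and velocities $v$, put $r_{ij}=p_{ij}$, $d_{ij}=|r_{ij}|$, and $w_{ij}=v_{ij}$. For $r\ne0$, let $\hat r=r/|r|$ and $P_r=I-\hat r\hat r^{\mathsf T}$. The model of [4] is

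$$\dot p_i=v_i,\qquad \dot v_i=\frac1n\sum_{j\ne i}\phi(d_{ij})F(r_{ij},w_{ij}),\tag{1}$$

where $\phi(s)=(1+s^2)^{-\beta}$, $h_\epsilon(s)=(1-s^2/\epsilon^2)_+^2$, and

$$F(r,w)=g(\hat r\cdot w)\,\hat r+h_{\epsilon_t}(|P_rw|)P_rw,\qquad g(s)=s\,h_{\epsilon_r}(|s|).$$

A *solution* is a collision-free solution defined for all later times. The mean velocity is conserved, and [4, Theorem 1] gives

$$\frac12\frac{d}{dt}|v|^2=-\frac1n\sum_{i<j}\phi(d_{ij})\,w_{ij}\cdot F(r_{ij},w_{ij}).\tag{2}$$

Each summand is nonnegative and hence integrable in time.

A solution *clusters with limit $u$* if $v(t)\to u$. The *clusters* $\mathcal V_1,\dots,\mathcal V_K$ of $u$ are the classes of agents with equal $u_i$, and $n_k=|\mathcal V_k|$. A cluster is a *camp* if $n_k\ge2$ and a *loner* otherwise. The solution *polarizes* if its limit has at least two camps. Let $\mathcal E$ be the set of unordered *cross pairs*, whose members lie in different clusters. The other pairs are *internal*.

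Define the *tidal matrix* of a cluster by

$$M_k(u)=\sum_{j\notin\mathcal V_k}P_{u_{ij}},\qquad i\in\mathcal V_k.$$

We call $u$ *separated* if $|u_{ij}|>\epsilon_r$ on $\mathcal E$. We call it *admissible* if it is separated and

$$\lambda_{\max}(M_k(u))<n_k\quad\text{for every camp }\mathcal V_k.\tag{3}$$

The following properties are read off from the formula for $F$.

- **(F1)** $F$ depends on $r$ only through $\hat r$. Its derivative is locally Lipschitz on $r\ne0$, and $\partial_wF$ is bounded.
- **(F2)** For $s$ bounded below by a positive constant, $g(s)\asymp(\epsilon_r-s)_+^2$. For $s\ge\epsilon_r/2$, we have $0\le-g'(s)\le C(\epsilon_r-s)_+$.
- **(F3)** At $(r,w)=(a,a)$, the tangential term has derivative $(\delta r,\delta w)\mapsto P_a(\delta w-\delta r)$. If $|a|\ge\epsilon_r$, this is the derivative of $F$.
- **(F4)** For small $w,w'$, the remainder $Q=F-w$ satisfies $|Q|\le C|w|^3$ and
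$$|Q(r,w)-Q(r',w')|\le C(|w|+|w'|)^2|w-w'|+C|w|^3\min\{1,|r-r'|/|r|\}.$$

Positive constants $c,C$ may change from line to line, and differential inequalities for norms hold almost everywhere. We use Hardy's inequalities: the maps $f\mapsto t^{-1}\int_T^tf$ and $f\mapsto\int_t^\infty f(s)\,ds/s$ have norm at most $2$ on $L^2(T,\infty)$.

## III. Theoretical Analysis

### A. Collisions and Centroid Dynamics

**Lemma 1.** *Almost every initial state generates a solution, and this solution satisfies $\min_{i\ne j}d_{ij}(t)\ge e^{-Ct}$ for all large $t$.*

*Proof.* By (F1), the divergence of the vector field is bounded by a constant $\Lambda$. Restrict to a bounded set of initial states, so that velocities are uniformly bounded by (2). The states reachable by time $m\ge1$ with $d_{ij}\le2\varepsilon$ have volume at most $Cm^{nd}\varepsilon^d$. A trajectory on which $d_{ij}$ falls from $2\varepsilon$ to $\varepsilon$ spends time at least $c\varepsilon$ among these states. By the theorems of Liouville and Fubini, the initial states for which this happens by time $m$ have measure at most $Cm^{nd+1}e^{\Lambda m}\varepsilon^{d-1}$.

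Letting $\varepsilon\to0$ excludes collisions almost everywhere. Taking $\varepsilon=e^{-(\Lambda+1)m}$ and applying the Borel–Cantelli lemma gives the lower bound. ∎

Fix a reference configuration $u$ with $K\ge2$. Let $\mathcal S$ be the space of stacked vectors that are constant on its clusters. Split $p=x+\rho$ with $x\in\mathcal S$ and $\rho\in\mathcal S^\perp$, so that $x_i$ is the centroid of the cluster containing $i$. For $t\ge1$, put

$$y=x/t,\qquad z=\dot x-y,\qquad \nu=\dot\rho,\qquad Z=(\rho/t,\nu),\qquad\psi=t^{-2\beta}.$$

Then $t\dot y=z$ and $\dot z=\ddot x-z/t$. For cross pairs, define

$$e_{ij}=\hat y_{ij},\qquad \omega_{ij}=P_{y_{ij}}\dot x_{ij}=P_{y_{ij}}z_{ij},\qquad b_{ij}=(\epsilon_r-e_{ij}\cdot\dot x_{ij})_+,$$

and let $\theta=\max_{\mathcal E}|e_{ij}-\hat u_{ij}|$. Note that $\dot e_{ij}=\omega_{ij}/|x_{ij}|$.

The next three formulas hold whenever $|y-u|+|z|+|Z|$ is small. In particular, they hold at large times on a solution that clusters with limit $u$. Expand each cross force about $Z=0$ using (F1). The first-order terms cancel when summed over two clusters, because $\rho$ and $\nu$ have zero mean on each. Thus, for $k\in\mathcal S$,

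$$k\cdot\ddot x=-\frac1n\sum_{\mathcal E}\phi(|x_{ij}|)\,k_{ij}\cdot\big[g(e_{ij}\cdot\dot x_{ij})e_{ij}+h_{\epsilon_t}(|\omega_{ij}|)\omega_{ij}\big]+O(\psi|Z|^2|k|).\tag{4}$$

Taking $k=z$ and using $z_{ij}\cdot\omega_{ij}\ge0$ gives

$$\frac{d}{dt}|z|\le-\frac{|z|}{t}+C\psi(|b|^2+|Z|^2).\tag{5}$$

The zeroth-order terms lie in $\mathcal S$ and do not affect $\nu$. Since the internal gates are close to one,

$$\frac{d}{dt}|\nu|\le-c(1+|\rho|)^{-2\beta}|\nu|+C\psi|Z|.\tag{6}$$

**Lemma 2.** *Let $0\le\beta\le1/2$, and let a solution cluster with limit $u$ and $K\ge2$. Then $|u_{ij}|\ge\epsilon_r$ on $\mathcal E$, and*

$$\int^\infty\Big[\psi\big(|Z|^2+|b|^2+|\omega|^2\big)+\frac{|z|}{t}\Big]dt<\infty.$$

*Proof.* Equation (4) gives $u\cdot\ddot x=-\psi\,(c_0+o(1))$, where $c_0=n^{-1}\sum_{\mathcal E}|u_{ij}|^{1-2\beta}g(|u_{ij}|)$. Since $u\cdot\dot x$ is bounded and $\int\psi=\infty$, we have $c_0=0$. This proves the first claim.

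Every pair has $\phi(d_{ij})\ge c\psi$, so the internal terms of (2) give $\sqrt\psi\,\nu\in L^2$. As $\psi$ is nonincreasing, Hardy's inequality gives $\sqrt\psi\,\rho/t\in L^2$. For a cross pair, $w_{ij}\cdot F\ge c(b_{ij}^2+|\omega_{ij}|^2)-C|Z|^2$ at large times, so (2) also controls $b$ and $\omega$. Integrating (5) completes the proof. ∎

**Remark 1.** For any $\beta\ge0$, a clustering solution has $P_{r_{ij}}w_{ij}\to0$ for every pair. Indeed, either $w_{ij}\to0$, or $w_{ij}$ and $r_{ij}/t$ have the same nonzero limit. All tangential gates therefore tend to one, and the graph of nonzero blocks is eventually complete. The hypotheses of [4, Corollary 3] imply clustering, so they cannot hold with two or more components.

Define a symmetric operator $L_u$ on $\mathcal S$ by $k\cdot L_uk=n^{-1}\sum_{\mathcal E}|P_{u_{ij}}k_{ij}|^2$. Let $\mathcal K_u$ be its kernel and $\Pi_u$ the orthogonal projector onto its range. With $\zeta=\Pi_uz$,

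$$\omega_{ij}=P_{u_{ij}}\zeta_{ij}+O(\theta|z|).\tag{7}$$

The next lemma is the bearing rigidity of a complete graph [12].

**Lemma 3.** *If the $u_i$ are not collinear, then $\mathcal K_u$ consists of the vectors $k_i=q+\tau u_i$, with $q\in\mathbb R^d$ and $\tau\in\mathbb R$. If they lie on a line with direction $e$, it consists of the vectors $k_i=q+\kappa_ie$, with $\kappa$ constant on clusters.*

*Proof.* Membership means that $k_{ij}=\tau_{ij}u_{ij}$ on $\mathcal E$, which settles the collinear case. Otherwise, choose a nondegenerate triangle among the $u_i$. Its three coefficients $\tau_{ij}$ agree, so after subtracting some $q+\tau u_i$ we may assume that $k$ vanishes at its vertices. On any other cluster, $k_l$ is then parallel to two independent vectors and vanishes. ∎

### B. Tidal Stretching

Let $\beta=0$, and suppose the reference configuration has $|u_{ij}|\ge\epsilon_r$ on $\mathcal E$. Define commuting symmetric operators on $\mathcal S^\perp$ by their action on each agent of $\mathcal V_k$:

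$$B=M_k/n,\qquad A=(n_kI+M_k)/n,\qquad\Gamma=BA^{-1}.$$

The eigenvalues of $\Gamma=\Gamma(u)$ are the numbers $\lambda/(n_k+\lambda)$, where $\mathcal V_k$ is a camp and $\lambda$ is an eigenvalue of $M_k$. Thus (3) says that all of them are less than $1/2$.

The $\mathcal S^\perp$ component of the cross forces vanishes at $Z=0$. Integrating its $Z$-derivative along a segment writes it as $J(y,z,Z)Z$, with $J$ Lipschitz. By (F3), $J(u,0,0)Z=B(\rho/t-\nu)$. The internal force on $i\in\mathcal V_k$ is $-(n_k/n)\nu_i+E_i^{\rm in}$, where

$$E_i^{\rm in}=\frac1n\sum_{j\in\mathcal V_k\setminus\{i\}}Q(r_{ij},w_{ij}).$$

Set $\chi=A\rho+\nu$, so that $|Z|\asymp|\chi|/t+|\nu|$. The internal dynamics become

$$\dot\chi=\frac{\Gamma\chi}{t}+E,\qquad\dot\nu=-A\nu+\frac{\Gamma\chi}{t}+E,\tag{8}$$

where

$$E=E^{\rm in}+[J(y,z,Z)-J(u,0,0)]Z-\Gamma\nu/t.$$

The radial part of $J(y,z,0)$ is $O(|b|)$ by (F2). By (F3), its tangential part differs from $J(u,0,0)$ by $O(\theta+|z|)$. Hence

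$$|E|\le C\mu|Z|,\qquad\mu=\theta+|z|+|b|+|Z|+1/t.\tag{9}$$

We use Levinson's theorem in the following form [15, Theorem 1.3.1]. Let $\Gamma$ be symmetric with eigenbasis $f_m$ and eigenvalues $\alpha_m$, and let the matrix $R(s)$ be integrable at infinity. Then $d\chi/ds=(\Gamma+R(s))\chi$ has a fundamental system of solutions $e^{\alpha_ms}(f_m+o(1))$.

**Theorem 1.** *Let $\beta=0$, and let a solution cluster with limit $u$ and $K\ge2$. Either $Z$ decays exponentially, or $t^{-\alpha}\rho(t)$ converges to a nonzero eigenvector of $\Gamma(u)$ with eigenvalue $\alpha<1/2$, and $|Z|=O(t^{\alpha-1})$.*

*Proof.* Since $\theta(t)\le C\int_t^\infty|\omega|\,ds/s$, Lemma 2 and Hardy's inequality give $\theta\in L^2$. Therefore $\mu\to0$ and $\int\mu\,dt/t<\infty$. By (8) and (9), at large times,

$$\frac{d}{dt}|\nu|\le-c|\nu|+C\frac{|\chi|}{t},\qquad|\dot\chi|\le C\frac{|\chi|}{t}+o(1)|\nu|.$$

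For a sufficiently large $C_1$, the function $q=|\nu|-C_1|\chi|/t$ thus satisfies $\dot q\le-cq/2$ at large times. If $q$ stays positive, the first inequality shows that $\nu$, and hence $Z$, decays exponentially.

Otherwise $q\le0$ eventually. Then $|Z|\le C|\chi|/t$ and $t\dot\chi=(\Gamma+O(\mu))\chi$. Apply Levinson's theorem with $s=\log t$. Unless $\chi$, and with it $Z$, vanishes identically, $t^{-\alpha}\chi$ tends to a nonzero eigenvector with some eigenvalue $\alpha$. The same holds for $\rho=A^{-1}(\chi-\nu)$. Finally, $\rho/t\in L^2$ by Lemma 2, so $\alpha<1/2$. ∎

To compare two solutions, we must control the singular coefficient in (F4). Let $\Xi=\sum|w_{ij}|^3/d_{ij}$, summed over internal pairs.

**Lemma 4.** *If a solution as in Theorem 1 satisfies the bound of Lemma 1, then $\int_t^{t+1}\Xi=o(1/t)$.*

*Proof.* Let $q$ be the maximum of $0$ and the numbers $|w_{ij}|-d_{ij}/(2n)$ over internal pairs. For distinct $i,j,l$ in one cluster,

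$$|w_{il}|^3\min\{1,d_{ij}/d_{il}\}\le|w_{il}|^2(d_{ij}+q).$$

Subtracting the equations for $i,j\in\mathcal V_k$ and using (F3) and (F4) therefore gives

$$\dot w_{ij}=-\frac1n(n_kI+M_k)w_{ij}+o(|w_{ij}|+d_{ij}+q).$$

When $q>0$, a maximizing pair has $|w_{ij}|=q+d_{ij}/(2n)$. Since $n_k\ge2$ and $|\dot d_{ij}|\le|w_{ij}|$, it follows that $\dot q\le-q/(2n)$ at large times. Consequently,

$$\frac{|w_{ij}|^3}{d_{ij}}\le|w_{ij}|^2+Ce^{-t/(2n)}\frac{|w_{ij}|^2}{d_{ij}}.$$

The first term is $o(1/t)$ by Theorem 1. For the second, put $\ell=1+\log(d_{ij}/\min_{[t,t+1]}d_{ij})$ on $[t,t+1]$. Lemma 1 gives $1\le\ell\le Ct$. From $\ddot d_{ij}=|P_{r_{ij}}w_{ij}|^2/d_{ij}+\hat r_{ij}\cdot\dot w_{ij}$, we obtain

$$\frac{|w_{ij}|^2}{d_{ij}}\le(\ell\,\dot d_{ij})^{\textstyle\cdot}+\ell\,|\dot w_{ij}|.$$

Velocities and accelerations are bounded, so the integral of the right side over $[t,t+1]$ is $O(t)$. The claim follows. ∎

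### C. Almost-Sure Cluster Criterion

Theorem 1 forces a solution to suppress every stretching mode with exponent at least $1/2$. We now show that this confines its initial state to a null set.

**Theorem 2.** *Let $\beta=0$. The initial states whose solutions cluster with a limit that is not admissible form a Lebesgue null set.*

*Proof.* By Galilean invariance and Fubini's theorem, we may take the mean position and velocity to be zero. In this proof, $\mathcal S$ and $\mathcal K_u$ denote their zero-mean parts. Discard the null set of Lemma 1. Limits with $K=1$ are admissible, so assume $K\ge2$.

*Step 1: Localization.* The *type* of a limit $u$ records

- its partition, and whether it is collinear;
- the set $\mathcal E_0$ of cross pairs with $|u_{ij}|=\epsilon_r$;
- the number $m$ of eigenvalues of $\Gamma(u)$ that are at least $1/2$, counted with multiplicity.

There are finitely many types. By Lemma 2, an inadmissible limit has $m\ge1$ or $\mathcal E_0\ne\emptyset$. Fix such a type and a limit $u^*$ of that type. By the Lindelöf property, it suffices to treat limits of this type with $|u-u^*|<\delta$, for some $\delta>0$ depending on $u^*$.

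Choose $\gamma\in(0,1/2)$ above every eigenvalue of $\Gamma(u^*)$ that is less than $1/2$. Because $m$ is fixed, $\gamma$ has the same property for $\Gamma(u)$ when $\delta$ is small. Theorem 1 then gives $|Z|=o(t^{\gamma-1})$. Hence each solution under consideration satisfies, for some integer $T\ge1/\delta$ and all $t\ge T$,

$$\begin{gathered}|y-u|+|z|+t^{1-\gamma}|Z|+t\int_t^{t+1}\Xi\le\delta,\\ \|\theta\|_2+\|\omega\|_2+\|b\|_2+\|Z\|_2\le\delta.\end{gathered}\tag{10}$$

Here $\theta$ refers to the solution's own limit, and function norms are taken over $[T,\infty)$. Fix $T$ and call this class of solutions $\mathcal N$. Below, $C$ is independent of $\delta$ and $T$.

*Step 2: Coordinates.* Parametrize $\mathcal K_u$ by a linear map $U_u$, using Lemma 3. In the noncollinear case, let $U_u\kappa=\kappa u$ with $\kappa\in\mathbb R$. In the collinear case, let $(U_u\kappa)_i=\kappa_ie_u$, where $\kappa$ has zero mean and is constant on clusters, and $e_u$ is the direction of $u$ along one fixed cross pair.

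In both cases $U_u^{\mathsf T}U_u=\varpi_uI$ for a scalar $\varpi_u>0$. The maps $U_u$, $\Pi_u$, and $L_u$ are smooth near $u^*$ on the manifold of noncollinear, respectively collinear, configurations. For pairs in $\mathcal E_0$,

$$\hat u_{ij}\cdot(U_u\kappa)_{ij}=c_{ij}\cdot\kappa,\tag{11}$$

where $c_{ij}$ is the same for all limits in our class. Indeed, the left side is $\epsilon_r\kappa$ in the first case and $\pm\kappa_{ij}$ in the second.

With $\sigma=\Pi_uy$ and $\zeta=\Pi_uz$, write

$$y=u+U_u\eta+\sigma,\qquad\dot x=u+U_u\kappa+\sigma+\zeta.$$

All of $\eta,\kappa,\sigma,\zeta$ tend to zero, and

$$t\dot\eta=\kappa-\eta,\qquad\varpi_u\dot\kappa=U_u^{\mathsf T}\ddot x,\qquad t\dot\sigma=\zeta,\qquad\dot\zeta=\Pi_u\ddot x-\zeta/t.\tag{12}$$

Put $X=(u,\eta,\kappa)$ and $Y=(\sigma,\zeta,Z)$. Since $|\sigma|\le C\theta$, equations (7) and (10) give $\|Y\|_2+\|Y\|_\infty\le C\delta$.

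Define $\chi$ and (8) using the reference configuration $u^*$. Split $\chi=\chi_-+\chi_+$ along the eigenspaces of $\Gamma(u^*)$ with eigenvalues below $\gamma$ and at least $1/2$, respectively. For two solutions in $\mathcal N$, let $\Delta$ denote a difference, and set

$$\begin{aligned}D&=|\Delta u|+|\Delta z(T)|+|\Delta\nu(T)|+|\Delta\chi_-(T)|,\\ N&=\|\Delta X\|_\infty+\|\Delta Y\|_\infty+\|\Delta Y\|_2+\|t^{1-\gamma}\Delta Z\|_\infty<\infty.\end{aligned}$$

We will prove that

$$N\le C_TD+C\delta N.\tag{13}$$

*Step 3: Internal variables.* The Lipschitz property of $J$ and (F4) give

$$|\Delta E|\le C(\delta+t\Xi)|\Delta Z|+C|Z|(|\Delta y|+|\Delta z|),$$

where $\Xi$ and $Z$ belong to one of the two solutions. By (10), $\int_t^{t+1}|\Delta E|\le C\delta Nt^{\gamma-1}$. Variation of constants in (8) yields

$$\begin{aligned}\Delta\chi_-(t)&=(t/T)^\Gamma\Delta\chi_-(T)+\int_T^t(t/s)^\Gamma\Delta E_-(s)\,ds,\\ \Delta\chi_+(t)&=-\int_t^\infty(t/s)^\Gamma\Delta E_+(s)\,ds.\end{aligned}$$

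The second formula has no boundary term because $\chi=O(t^\gamma)$. Hence $|\Delta\chi|\le(C_TD+C\delta N)t^\gamma$. Since $A$ is positive definite, the second equation in (8) gives $|\Delta\nu|\le(C_TD+C\delta N)t^{\gamma-1}$. As $\gamma<1/2$, every norm of $\Delta Z$ occurring in $N$ obeys the bound in (13).

*Step 4: Cross forces.* Call a smooth function of $(X,Y)$ *transverse* if it vanishes when $Y=0$. Such a function $\mathcal R$ satisfies

$$\|\mathcal R\|_2\le C\delta,\qquad\|\Delta\mathcal R\|_2\le CN.$$

Consequently, the difference of a product of two transverse functions has $L^1$ norm at most $C\delta N$.

For $k\in\mathcal S$, we have the exact equation

$$k\cdot\ddot x=-\frac1n\sum_{\mathcal E}k_{ij}\cdot(f_{ij}\hat r_{ij}+\tau_{ij}),\tag{14}$$

where $f_{ij}=g(\dot d_{ij})$ and $\tau_{ij}$ is the tangential term of $F(r_{ij},w_{ij})$. When $Y=0$, both $r_{ij}$ and $w_{ij}$ are parallel to $u_{ij}$. Thus $\hat r_{ij}-\hat u_{ij}$ and $\tau_{ij}$ are transverse.

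For small $\delta$, $f_{ij}$ vanishes outside $\mathcal E_0$. On $\mathcal E_0$, equation (11) gives $\dot d_{ij}=\epsilon_r+c_{ij}\cdot\kappa+\mathcal R_{ij}$ with $\mathcal R_{ij}$ transverse. Also, $(\epsilon_r-\dot d_{ij})_+\le|b|+C|Z|$. By (F2) and (10), $\|f_{ij}\|_1+\|f_{ij}\|_2\le C\delta$ and

$$\Delta f_{ij}=-a_{ij}(c_{ij}\cdot\Delta\kappa+\Delta\mathcal R_{ij}),\qquad a_{ij}\ge0,\quad\|a_{ij}\|_2+\|a_{ij}\|_\infty\le C\delta.\tag{15}$$

In particular, $\|\Delta f_{ij}\|_2\le C\delta N$.

*Step 5: Centroid variables.* If $k\in\mathcal K_u$, then $k_{ij}$ is parallel to $\hat u_{ij}$. Moreover, $\hat u_{ij}\cdot\tau_{ij}=(\hat u_{ij}-\hat r_{ij})\cdot\tau_{ij}$. By (11), (12), and (14), $\dot\kappa$ is therefore the sum of

- the term $-(n\varpi_u)^{-1}\sum_{\mathcal E_0}f_{ij}c_{ij}$;
- products of some $f_{ij}$ with a transverse function;
- products of two transverse functions.

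Taking differences and using (15), we obtain

$$\Delta\dot\kappa=\frac1{n\varpi_u}\sum_{\mathcal E_0}a_{ij}c_{ij}c_{ij}^{\mathsf T}\Delta\kappa+E_1,\qquad\|E_1\|_1\le C\delta N.$$

The matrix is positive semidefinite, so $\frac d{dt}|\Delta\kappa|\ge-|E_1|$. Integrating back from infinity gives $\|\Delta\kappa\|_\infty\le C\delta N$. Since $\eta(T)=\kappa(T)-\varpi_u^{-1}U_u^{\mathsf T}z(T)$, equation (12) then gives $\|\Delta\eta\|_\infty\le CD+C\delta N$.

The tangential contribution to $\Pi_u\ddot x$ is transverse. At $\eta=\kappa=0$, its linear part in $Y$ is $-L_u\zeta$, by (F3) and the cancellation used in (4). It therefore equals $-L_u\zeta+J_1(X,Y)Y$, with $J_1$ smooth and $|J_1|\le C\delta$.

The operator $\tilde L_u=L_u+I-\Pi_u$ is uniformly positive definite, is Lipschitz in $u$, and satisfies $\tilde L_u\zeta=L_u\zeta$. The bounds of Step 4 now give

$$\Delta\dot\zeta=-(\tilde L_u+1/t)\Delta\zeta+E_2,\qquad\|E_2\|_2\le C\delta N.$$

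Hence $\|\Delta\zeta\|_2+\|\Delta\zeta\|_\infty\le CD+C\delta N$. The same bound holds for $\Delta\sigma=-\int_t^\infty\Delta\zeta\,ds/s$, by the inequalities of Hardy and Cauchy–Schwarz. This proves (13).

*Step 6: Dimension count.* Take $\delta$ so small that $C\delta\le1/2$. By (13), on $\mathcal N$ the state at time $T$ is a Lipschitz function of

$$\big(u,\;z(T),\;\nu(T),\;\chi_-(T)\big).$$

These parameters lie in a vector space whose dimension is that of the phase space minus $m$. If $m=0$, they lie in a hypersurface $|u_{ij}|=\epsilon_r$. In either case their Lipschitz image is null. The time-$T$ flow is a $C^1$ diffeomorphism between open sets, so the corresponding initial states also form a null set. A countable union over $T$ completes the proof. ∎

### D. Attainable Partitions

**Theorem 3.** *Let $u^*$ have $K\ge2$ clusters. Suppose either that $\beta=0$ and $u^*$ is admissible, or that $\beta>0$ and $u^*$ is separated. For every $\delta>0$, there is a nonempty open set of initial states from which every solution clusters with the partition of $u^*$ and with a limit satisfying $|u-u^*|\le\delta$.*

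*If $\beta>1/2$, the set can be chosen so that $x(t)-tu$ converges to a vector outside $\mathcal K_u$.*

*Proof.* We may take $\delta$ small. The system is autonomous, so start the clock at a large time $T\ge1/\delta$. Use $u^*$ as the reference configuration, and take distinct positions with $|y-u^*|,|z|,|Z|<1/T$. Follow the solution while $|y-u^*|+|z|+|Z|\le\delta$ and, if $\beta>0$, while $|\rho|\le2$. During this time $b=0$.

If $\beta>0$, then (6) gives $\frac d{dt}|\nu|\le-c|\nu|+C\psi/t$. Thus $|Z|\le C/t$ and $\int|\nu|\le C(T^{-1}+T^{-2\beta})$, so $|\rho|$ cannot reach $2$.

If $\beta=0$, choose $\gamma\in(0,1/2)$ above the spectrum of $\Gamma(u^*)$. Equation (9) gives $|E|\le C\delta|Z|$. For small $\delta$, equation (8) then implies

$$\frac d{dt}\big(|\chi|+\sqrt\delta\,|\nu|\big)\le\frac\gamma t\big(|\chi|+\sqrt\delta\,|\nu|\big).$$

Hence $|\chi|\le Ct^\gamma$, and the equation for $\nu$ gives $|\nu|\le Ct^{\gamma-1}$.

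In both cases $|Z|\le Ct^{\gamma-1}$ for some $\gamma\in(0,1/2)$, with $C$ independent of $T$. By (5),

$$|z(t)|+\int_T^t|z|\,\frac{ds}s\le CT^{2\gamma-1}.$$

Since $t\dot y=z$, the solution never leaves the chosen region when $T$ is large, and $y$ converges to some $u$. By (5), $|z|$ also has a limit, which must be zero. Thus $v\to u$.

If $\beta>1/2$, equation (4) gives $|\frac d{dt}(tz)|=t|\ddot x|\le C\psi(t|z|+1/t)$. Hence $tz$ has a limit within $CT^{1-2\beta}$ of $Tz(T)$, and

$$x-tu=-t\int_t^\infty z\,\frac{ds}{s}\longrightarrow-\lim_{t\to\infty}tz.$$

Choose $Tz(T)$ near a fixed $q\in\mathcal S$ with $|q|<1$ and with $q_{ij}$ not parallel to $u^*_{ij}$ for some cross pair. For large $T$, the limit lies outside $\mathcal K_u$. ∎

By Lemma 1, almost every state in these open sets generates a solution. In particular, for $\beta>0$ every partition with $K\ge2$ is reached from a set of positive measure. For $\beta=0$, only the following partitions are.

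**Corollary 1.** *Let $\beta=0$. The initial states that polarize form a null set. A partition with $K\ge2$ is reached from a set of positive measure if and only if either all its clusters are loners, or it consists of one camp of size $n_1$ and $\ell=n-n_1$ loners with*

$$n_1>\begin{cases}\ell,&\ell<d,\\[2pt] (d-1)\ell/d,&\ell\ge d.\end{cases}$$

*In particular, outside a null set of initial states, any limiting camp contains more than $(d-1)n/(2d-1)$ agents.*

*Proof.* For distinct clusters, $M_k$ dominates $n_l$ times a nonzero projector, so $\lambda_{\max}(M_k)\ge n_l$. If both are camps, (3) requires $n_l<n_k<n_l$. Theorem 2 therefore excludes polarization almost everywhere.

With one camp, $M_1=\ell I-\sum_{j=1}^\ell e_je_j^{\mathsf T}$, where $e_j$ is the direction of the velocity of loner $j$ relative to the camp. If $\ell<d$, the largest eigenvalue is $\ell$. If $\ell\ge d$, taking the trace shows that it is at least $(d-1)\ell/d$. Equality holds when $\sum_je_je_j^{\mathsf T}=(\ell/d)I$, and such unit vectors exist for every $\ell\ge d$ [16].

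Assigning the relative velocity $2j\epsilon_re_j$ to loner $j$ gives a separated configuration. With no camp, (3) is empty. Theorems 2 and 3 now give both implications. ∎

### E. Common Origin of the Clusters

When $0<\beta\le1/2$, the tidal force is too weak to stretch a cluster indefinitely. The tangential coupling still constrains the centroids.

**Theorem 4.** *Let $0<\beta\le1/2$, and let a solution cluster with limit $u$ and $K\ge2$. Then relative positions within each cluster converge, and $x(t)-tu$ converges to an element of $\mathcal K_u$. If $K=2$ or the $u_i$ are not collinear, there are $q\in\mathbb R^d$ and $t_0\in\mathbb R$ such that*

$$x_i(t)=q+(t-t_0)u_i+o(1)\qquad\text{for every }i.\tag{16}$$

*Proof.* *Step 1: Cohesion.* Put $R=|\rho|=o(t)$. Since $\beta>0$, we have $\psi=o((1+R)^{-2\beta})$, and (6) becomes

$$\frac d{dt}|\nu|\le-c_0(1+R)^{-2\beta}|\nu|+C\psi R/t.$$

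Following [13], let $\mathcal L=1+|\nu|+c_0\int_0^R(1+s)^{-2\beta}ds$. Then

$$\dot{\mathcal L}\le C\psi R/t=o(1)\,R^{1-2\beta}/t.$$

If $\beta<1/2$, the right side is $o(\mathcal L/t)$. If $\beta=1/2$, it is $o(1/t)$, so $\log(1+R)=o(\log t)$. In both cases $R\le t^{o(1)}$. Thus $\psi R/t$ is integrable, so $\mathcal L$ and $R$ are bounded. It follows that $|\nu|=O(\psi/t)$, that $\rho$ converges, and that $|Z|=O(1/t)$.

*Step 2: Two differential inequalities.* Let $\xi=\dot x-u$ and $\ell_{ij}=|x_{ij}|$, and define

$$H=\frac12|\xi|^2+\frac1n\sum_{\mathcal E}\ell_{ij}\phi(\ell_{ij})\big(|u_{ij}|-u_{ij}\cdot e_{ij}\big)\asymp|\xi|^2+t\psi\theta^2.$$

Then $H\to0$. This is immediate for $\beta=1/2$. For $\beta<1/2$, Lemma 2 and Cauchy–Schwarz give $\theta\le C\int_t^\infty|\omega|\,ds/s=o(t^{\beta-1/2})$.

Differentiate $H$, using (4) with $k=\xi$. The factor $\ell_{ij}\phi(\ell_{ij})$ is eventually increasing, so its derivative contributes a nonnegative term. The terms containing $\omega$ sum to $O(\psi|\omega|^2)$, because $(\xi_{ij}+u_{ij})\cdot\omega_{ij}=|\omega_{ij}|^2$ and $1-h_{\epsilon_t}(s)=O(s^2)$. When $b_{ij}>0$, Lemma 2 gives $-\xi_{ij}\cdot e_{ij}\ge b_{ij}-C\theta^2$. Hence

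$$\dot H\ge c\psi|b|^3-C\psi\big(|\omega|^2+|b|^2\theta^2+|\xi|t^{-2}\big).\tag{17}$$

Taking $k=\zeta$ in (4) and using (7) gives

$$\frac d{dt}|\zeta|\le-(c\psi+1/t)|\zeta|+C\psi\big(\theta|z|+|b|^2+t^{-2}\big).\tag{18}$$

*Step 3: Rates.* Set $G=H-C_1|\zeta|^2$ with $C_1$ large. Combine (7), (17), and (18), using Young's inequality and the bounds

$$|b|^4=o(|b|^3),\qquad\psi\theta^2\le CH/t,\qquad|\xi|t^{-2}\le|\xi|^2/t+t^{-3}.$$

At large times this gives

$$\dot G\ge\psi|\zeta|^2-\mu_1H-C\psi t^{-3},\qquad\mu_1=C(|z|^2+|b|^2+\psi)/t.$$

Since $1/t\le\psi$, we have $\mu_1=o(\psi)$, and Lemma 2 shows that $\mu_1$ is integrable. Therefore $\dot G\ge-\mu_1G-C\psi t^{-3}$. Integrating to infinity, where $G\to0$, yields $G\le C\psi t^{-2}$. Consequently,

$$|\xi|+\theta\le C\big(|\zeta|+t^{-1-\beta}\big).\tag{19}$$

We also have $|b|\le C(|\xi|+\theta^2)$. Substituting into (18) gives

$$\frac d{dt}(t|\zeta|)\le-c\psi\,t|\zeta|+C\psi t^{-\beta}.$$

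As $\psi\ge1/t$, a large multiple of $t^{-\gamma}$ is a supersolution for $\gamma=\min\{\beta,c/2\}$. By (19), $|\xi|+\theta=O(t^{-1-\gamma})$.

Thus $x-tu$ converges. Its limit lies in $\mathcal K_u$, because $|P_{u_{ij}}x_{ij}|\le Ct\theta\to0$. Lemma 3 gives (16), since its two descriptions of $\mathcal K_u$ coincide when $K=2$. ∎

**Remark 2.** By Theorem 3, the upper bound $\beta\le1/2$ is sharp. Conversely, $p_i=q+(t-t_0)u_i$ solves (1) for $t>t_0$ whenever all $|u_{ij}|\ge\epsilon_r$. The isotropic gate imposes no such law, since agents whose velocities differ by more than its threshold can follow arbitrary lines.

## IV. Explicit Examples

### A. Two Equal Camps

The example in [4, Section IV-B] has $\beta=0$ and two pairs receding along a line in the plane. Both tidal matrices have eigenvalues $0$ and $2$, so the stretching exponents are $0$ along the line and $1/2$ across it. A transverse offset $s$ obeys the linearized equation

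$$\ddot s=-\dot s+\frac{s}{2t}.$$

Its growing mode behaves like $\sqrt t$ and would dissipate energy at the nonintegrable rate $1/t$.

By Theorem 1, every solution ending in two equal camps must suppress this mode, so each camp lines up in single file along the direction of separation. By Corollary 1, almost every planar perturbation of the example fails to polarize.

### B. A Minority Camp

Take $\beta=0$, $d=2$, and $n=5$. Place a camp of two agents at rest, and let three loners recede at speed $2\epsilon_r$ in directions $120^\circ$ apart. Then $M_1=\frac32I$, so the configuration is admissible and nearby limits occur with positive probability. By Theorem 1, the members of the camp either approach each other exponentially or separate like $t^\alpha$, with $\alpha$ close to $3/7$, while their velocities align.

If the three loners instead recede within a sufficiently narrow cone, $\lambda_{\max}(M_1)$ is close to $3$. Such limits are reached only from a null set, however large the speeds are.

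## V. Conclusion

Under directional gating, separated clusters never stop interacting. For $\beta=0$, this interaction makes polarization a null event and determines exactly which partitions occur with positive probability. For $0<\beta\le1/2$, polarization is possible, but two clusters, or any clusters with noncollinear limiting velocities, recede asymptotically from a common point of space-time. For $\beta>1/2$, neither restriction holds.

The absence of polarization does not imply consensus, because a swarm may shed loners. Our results also give no bound on how long a nearly polarized state can last. Estimating that time, and the size of the polarizing set as $\beta\to0$, are natural next problems.
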